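\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{bcv}{Theorem (Bowen, Chapman and Vidick)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GBL}{\Gamma^{\mathrm{BL}}}

\begin{document}

\title{Strategic Communication via Cascade Networks:\\ A General Coding Theorem and the Limits of Single-Letter Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
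\maketitle

\begin{abstract}
Information often reaches a decision maker through an intermediary with an objective of its own. We consider the cascade network of Bou Rouphael and Le Treust, in which an encoder and a relay commit in turn to rate-limited codes and a Bayesian decoder then acts. Single-letter formulas for the encoder's long-run cost have been stated for special rates and costs. We characterize this cost for every finite memoryless source, all rates and all cost functions $c_1,c_2,c_3$. The formula is regularized and depends only on the smaller rate. Its first term is never larger than the earlier expressions, and binary examples show that those expressions can be strictly suboptimal in each of the five non-cooperative cases for which they were stated. We then determine which linear relations $\lambda_1c_1+\lambda_2c_2+\lambda_3c_3=0$, with $\lambda\neq0$ rational, allow the regularization to be removed. If $\lambda_1\lambda_3\ge0$, the first term is exact at all rates. If $\lambda_1\lambda_3<0$ and both rates are at least one bit, no algorithm that takes the source and the costs as input approximates the long-run cost to within a fixed error. This is so even when the encoder and the decoder both minimize the mean squared error and neither link is constrained.
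\end{abstract}

\section{Introduction}

We study a network in which an encoder observes a memoryless source and can reach a decoder only through a relay. The two links have rates $R_1$ and $R_2$. The encoder, the relay and the decoder have costs $c_1$, $c_2$ and $c_3$, each a function of the source and of the decoder's action. The relay may degrade the encoder's message whenever this serves it. We ask for the smallest cost that the encoder can guarantee over long blocks.

Persuasion by a sender who commits to a signal was formulated by Kamenica and Gentzkow \cite{KG}. Le Treust and Tomala \cite{LT} obtained a single-letter solution for many independent copies of the problem and a link of limited capacity. Cascade source coding with cooperating nodes goes back to Yamamoto \cite{Yam}. For one source symbol and no rate limit, persuasion through a mediator was solved by Arieli, Babichenko and Sandomirskiy \cite{ABS}. Building on \cite{LMW}, they show that the sender may restrict attention to signals that the mediator does not wish to garble. Related one-shot models appear in \cite{MZ,Mah}.

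The block problem with a strategic relay was introduced by Bou Rouphael and Le Treust \cite{BL}. They observe that the case $c_1=c_2=c_3$ is a rate-distortion problem. Their Theorems 2--6 state a single-letter formula, recalled in \eqref{eq:BL} below, in five further cases: both links unconstrained, the first link unconstrained, the second link unconstrained, $c_1=c_2$, and $c_2=c_3$. They do not treat the general case, and we know of no later solution.

In this paper, we obtain the following results.
\begin{itemize}
\item Theorem~\ref{th:general} gives the long-run cost for all rates and costs, as a regularized formula. It implies the achievability part of each of the five statements above.
\item Theorem~\ref{th:single} gives a single-letter formula at all rates whenever $\lambda_1c_1+\lambda_2c_2+\lambda_3c_3=0$ with $\lambda\ne0$ and $\lambda_1\lambda_3\ge0$. This covers $c_1=c_2$, $c_2=c_3$, and every relay that minimizes a nonnegative combination of the other two costs.
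\item Theorem~\ref{th:hard} and Corollary~\ref{cor:hard} show that the sign condition is sharp. Under any other rational linear relation, for instance $c_1=c_3$, no algorithm approximates the long-run cost at rates $R_1,R_2\ge1$. The alphabets are part of the input. Hence no general formula, single-letter or otherwise, can be evaluated algorithmically to a prescribed accuracy.
\item Section~\ref{sec:binary} shows, with binary sources, that the converse part of each of the five statements is false.
\end{itemize}

Several of our tools come from earlier work. Our notion of stability is the no-garbling condition of \cite{LMW,ABS}, adapted to the tie-breaking rule of \cite{BL}. That linking independent problems can relax incentive constraints is known in mechanism design \cite{JS}. Our code uses soft covering with truncated product distributions, as in \cite{YT}; see also \cite{Cuff}. The uncomputability result rests on the theorem of Bowen, Chapman and Vidick \cite{BCV}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Xiao \cite{Xiao} and Wydaeghe \cite{Wyd} use these theorems to prove that quantum capacity and Gaussian network capacity are uncomputable. In their work, as here, the block length supplies the unbounded dimension, and \cite{Wyd} also turns a game into orthogonality constraints between subspaces. In our reduction these constraints are enforced by the relay's incentive to garble.

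\subsection{Notations}
All alphabets are finite and logarithms are in base two. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$, and $X-Y-Z$ denotes a Markov chain. The variable $T$ is a uniform position in the block under discussion, independent of everything else. We write $|v|$ for the Euclidean norm of a vector and $\|v\|_\infty$ for its largest entry in absolute value.

\section{System Model}

We use the model of \cite{BL}. The source $U^n$ is i.i.d. with distribution $\mathcal P_U$ of full support, and the costs are $c_1,c_2,c_3:\cU\times\cV\to\R$. Throughout, $R_1,R_2\ge0$ and $R=\min(R_1,R_2)$.

\begin{definition}
Strategies of the encoder, the relay and the decoder are maps
\[
\sigma:\cU^n\to\Delta(\mathcal M_1),\qquad \mu:\mathcal M_1\to\Delta(\mathcal M_2),\qquad \tau:\mathcal M_2\to\Delta(\cV^n),
\]
where $|\mathcal M_i|=2^{\lfloor nR_i\rfloor}$. They generate a chain $U^n-M_1-M_2-V^n$ and the costs $c_i^n(\sigma,\mu,\tau)=\E[c_i(U_T,V_T)]$.
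\end{definition}

\begin{definition}
The best responses of the decoder and of the relay, and the encoder's optimal cost, are
\begin{gather*}
\mathbb A_3(\sigma,\mu)=\argmin_\tau c_3^n(\sigma,\mu,\tau),\qquad
\mathbb A_2(\sigma)=\argmin_{(\mu,\tau):\,\tau\in\mathbb A_3(\sigma,\mu)}c_2^n(\sigma,\mu,\tau),\\
\Gamma_e^n(R_1,R_2)=\inf_\sigma\max_{(\mu,\tau)\in\mathbb A_2(\sigma)}c_1^n(\sigma,\mu,\tau).
\end{gather*}
\end{definition}

Thus the encoder commits first and the relay second. The decoder's ties are resolved in favor of the relay, and the remaining ties against the encoder.

The formulas in \cite[Theorems 2--6]{BL} are special cases of
\begin{equation}\label{eq:BL}
\GBL(R_1,R_2)=\inf_{Q_{W_1|U}:\,I(U;W_1)\le R_1}\ \max_{(Q_{W_2|W_1},Q_{V|W_2})}\E[c_1(U,V)].
\end{equation}
Here $U-W_1-W_2-V$. The maximum is over the pairs that minimize $\E[c_2]$ subject to $I(W_1;W_2)\le R_2$ and to $Q_{V|W_2}$ minimizing $\E[c_3]$. The auxiliary alphabets have size $|\cU|$ in \cite{BL}. What we prove about \eqref{eq:BL} holds for any fixed finite sizes.

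\section{Cascade Coding with Arbitrary Rates and Costs}

A $k$-letter channel is a map $Q:\cU^k\to\Delta(\cV^k)$, applied to the source $U^k$. Its costs are $c_i(Q)=\E[c_i(U_T,V_T)]$. A \emph{garbling} of $Q$ is its composition with a kernel $\cV^k\to\Delta(\cV^k)$. We call $Q$ \emph{obedient} if, for each output $v^k$ of positive probability and each $t$, the action $v_t$ minimizes $\E[c_3(U_t,\cdot)\mid V^k=v^k]$. If a decoder best responds to any signal, the resulting channel is obedient, by averaging over the signals that lead to $v^k$.

\begin{definition}
An obedient channel $Q$ is \emph{stable} if every obedient garbling $Q'$ of $Q$ satisfies $c_2(Q')\ge c_2(Q)$, and satisfies $c_1(Q')\le c_1(Q)$ in case of equality. We set
\begin{equation}\label{eq:Gk}
\Gamma_k^\star(R)=\inf\big\{c_1(Q):\ Q\text{ is a stable $k$-letter channel},\ I(U^k;V^k)\le kR\big\}.
\end{equation}
\end{definition}

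Let $v^0$ minimize $(\E[c_3(U,v)],\E[c_2(U,v)],-\E[c_1(U,v)])$ in lexicographic order. The \emph{silent} channel $Q^0$ always outputs $(v^0,\dots,v^0)$. It is stable, so the set in \eqref{eq:Gk} is nonempty. It is also an obedient garbling of every channel.

\begin{theorem}\label{th:general}
For every source, all costs and all $(R_1,R_2)\in\R_+^2$,
\[
\Gamma_e(R_1,R_2):=\lim_{n\to\infty}\Gamma_e^n(R_1,R_2)=\inf_{n\ge1}\Gamma_e^n(R_1,R_2)=\inf_{k\ge1}\Gamma_k^\star(R).
\]
Moreover, $\Gamma_1^\star(R)\le\GBL(R_1,R_2)$.
\end{theorem}

\subsection{Achievability of Theorem~\ref{th:general}}

A stable channel often leaves the decoder indifferent between actions. A small error in the posteriors could then give the relay a large gain. We therefore need a code whose posteriors are exact, except after one rare message.

\begin{lemma}\label{lem:exact}
Let $(U,V)$ be finite random variables, $R'>I(U;V)$ and $0<\eps<1$. For all large $n$, with $L=\lfloor2^{nR'}\rfloor-1$, there are words $v^n(1),\dots,v^n(L)$ and a message $M\in\{0,\dots,L\}$, jointly distributed with the i.i.d. sequence $U^n$, such that:
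\begin{itemize}
\item[(a)] $\PP(M=0)\le2\eps$;
\item[(b)] $\PP(U_t=u\mid M=m)=\mathcal P_{U|V}(u|v_t(m))$ for all $t,u$ and all $m\ge1$ of positive probability;
\item[(c)] $\PP(M\ne0,\ v_t(M)=v)\le\mathcal P_V(v)$ for all $t,v$.
\end{itemize}
\end{lemma}

\begin{proof}
Discard symbols of probability zero and fix a small $\zeta>0$. Let $p$ be a distribution on $\cU$, let $\hat p$ be the type of $s$ independent samples from $p$, and let $A=\{\|\hat p-p\|_\infty\le\zeta\}$. On the space of zero-sum vectors supported on the support of $p$, consider the equation
\[
\E\big[\one_A(\hat p-p)(\hat p-p)^{\top}\big]\,b=-\E\big[\one_A(\hat p-p)\big].
\]
The right side is exponentially small in $s$. The matrix is exponentially close to $(\mathrm{diag}(p)-pp^\top)/s$, whose inverse on this space has norm $O(s)$. So for large $s$ there is an exponentially small solution $b$. Take the distribution on $\cU^s$ whose density with respect to $p^{\otimes s}$ is proportional to $\one_A\,(1+b^\top(\hat p-p))$. This density is at most $1+o(1)$. The distribution is exchangeable and gives $\hat p$ the mean $p$, so all its marginals equal $p$.

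Call $v^n$ typical if its type is within $\zeta$ of $\mathcal P_V$. For such a word, apply the construction independently on each set $\{t:v_t=v\}$, with $p=\mathcal P_{U|V}(\cdot|v)$. We obtain a distribution $\nu_{v^n}$ with marginals $\mathcal P_{U|V}(\cdot|v_t)$, supported on sequences jointly typical with $v^n$. For other words put $\nu_{v^n}=0$. Uniformly in $u^n$ and $v^n$,
\[
\nu_{v^n}(u^n)\le(1+o(1))\prod_t\mathcal P_{U|V}(u_t|v_t),\qquad
\nu_{v^n}(u^n)\le2^{n(I(U;V)+O(\zeta))}\,\mathcal P_U^{\otimes n}(u^n).
\]

Draw the $L$ words independently from $\mathcal P_V^{\otimes n}$. For fixed $u^n$, the ratios $\nu_{v^n(m)}(u^n)/\mathcal P_U^{\otimes n}(u^n)$ are independent and have mean at most $1+o(1)$. If $\zeta$ is small, they are exponentially smaller than $L$. By the Chernoff bound, their average exceeds $1+\eps$ with doubly exponentially small probability. By Hoeffding's inequality and a union bound, some codebook therefore has three properties. This average is at most $1+\eps$ for every $u^n$. At least $(1-\eps)L$ words are typical. For all $t,v$, at most $(1+\eps)L\mathcal P_V(v)$ words have $v_t(m)=v$.

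Set $\PP(U^n=u^n,M=m)=\nu_{v^n(m)}(u^n)/((1+\eps)L)$ for $m\ge1$, and give the remaining mass of $u^n$ to $M=0$. The first property makes this mass nonnegative. The second gives (a), the marginals of $\nu_{v^n}$ give (b), and the third gives (c).
\end{proof}

Fix a stable $k$-letter channel $Q$ with $I(U^k;V^k)\le kR$. We show that $\limsup_n\Gamma_e^n\le c_1(Q)$. If $R=0$, then $Q$ and $Q^0$ are stable garblings of each other. They have the same cost $c_1$, which a constant encoder achieves. Assume now $R>0$.

Obedience is a finite system of linear inequalities, so the obedient garblings of $Q$ form a polytope. Stability, applied at its finitely many vertices, gives a constant $K_Q\ge0$ such that
\begin{equation}\label{eq:penalty}
c_1(Q')-c_1(Q)\le K_Q\big(c_2(Q')-c_2(Q)\big)\quad\text{for every obedient garbling $Q'$ of $Q$.}
\end{equation}

Apply Lemma~\ref{lem:exact} to the pair $(U^k,V^k)$, on the first $\lfloor(1-\eps)n/k\rfloor$ sub-blocks of length $k$, with $R'=kR/(1-\eps/2)$. The encoder sends $M_1=M$. For large $n$, this message fits on both links. The uncoded positions affect each cost by $O(\eps)$.

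For sub-block $t$ and an output $v\in\cV^k$ of $Q$ of positive probability, define
\[
\kappa_t(m|v)=\one\{v_t(m)=v\}\,\frac{\PP(M=m)}{\mathcal P_{V^k}(v)}\quad(m\ge1),\qquad \kappa_t(0|v)=1-\sum_{m\ge1}\kappa_t(m|v).
\]
By (c), this is a kernel. By (b), the channel from source sub-block $t$ to $M$ is $Q$ followed by $\kappa_t$. Hence, for every $(\mu,\tau)\in\mathbb A_2(\sigma)$, the channel from source sub-block $t$ to action sub-block $t$ is an obedient garbling of $Q$. Averaging \eqref{eq:penalty} over $t$ yields
\[
c_1^n(\sigma,\mu,\tau)-c_1(Q)\le K_Q\big(c_2^n(\sigma,\mu,\tau)-c_2(Q)\big)+O(\eps).
\]
The relay has the option of forwarding $M$. By (b), playing the word indexed by $M$ is then a best response of the decoder when $M\neq0$. By (a)--(c), this option costs the relay $c_2(Q)+O(\eps)$. Its best responses cost no more, so $c_1^n(\sigma,\mu,\tau)\le c_1(Q)+O(\eps)$. Letting $\eps\to0$ proves $\limsup_n\Gamma_e^n\le\inf_k\Gamma_k^\star(R)$.

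\subsection{Converse Proof}

\begin{lemma}\label{lem:stable}
Fix $\sigma$, and let $(\mu,\tau)$ maximize $c_1^n$ over $\mathbb A_2(\sigma)$. The induced channel $Q$ from $U^n$ to $V^n$ is stable.
\end{lemma}

\begin{proof}
The channel is obedient. Suppose that an obedient garbling, with output $\tilde V^n$, has a lexicographically smaller pair $(c_2,-c_1)$. For each output $v$ of positive probability, let $\pi_v$ be the distribution of $M_2$ given $\tilde V^n=v$. Every nonnegative vector $\alpha$ with $\sum_v\alpha_v\pi_v=\mathcal P_{M_2}$ defines a processing of $M_2$ that outputs $v$ with probability $\alpha_v$ and with the same conditional distribution $\pi_v$. The resulting channel is obedient, and its costs are linear in $\alpha$.

These vectors form a polytope with $|\mathcal M_2|$ equality constraints. The lexicographic minimum of $(c_2,-c_1)$ is attained at a vertex, which has at most $|\mathcal M_2|$ nonzero entries. The relay can thus simulate $\mu$, apply this processing and send the index of the output, which the decoder is willing to play. This contradicts the choice of $(\mu,\tau)$.
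\end{proof}

Since $I(U^n;V^n)\le nR$, Lemma~\ref{lem:stable} gives $\Gamma_e^n\ge\Gamma_n^\star(R)$ for every $n$. Together with achievability, this proves the equalities of Theorem~\ref{th:general}.

The proof of Lemma~\ref{lem:stable} also applies to \eqref{eq:BL}, with $W_2$ in place of $M_2$, because processing $W_2$ preserves the constraint $I(W_1;W_2)\le R_2$. Each maximizing pair in \eqref{eq:BL} therefore induces a stable channel, with $I(U;V)\le\min(I(U;W_1),I(W_1;W_2))\le R$. Hence $\Gamma_1^\star(R)\le\GBL(R_1,R_2)$. \qed

\section{Agents with Linearly Related Costs}

Assume now that, for some $\lambda\in\R^3\setminus\{0\}$,
\begin{equation}\label{eq:linear}
\lambda_1c_1+\lambda_2c_2+\lambda_3c_3=0.
\end{equation}

\begin{theorem}\label{th:single}
If \eqref{eq:linear} holds with $\lambda_1\lambda_3\ge0$, then $\Gamma_e(R_1,R_2)=\Gamma_1^\star(R)$ for all $(R_1,R_2)\in\R_+^2$. In particular, if $c_2=ac_1+bc_3$ with $a>0$ and $b\ge0$, then
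\begin{equation}\label{eq:p2p}
\Gamma_e(R_1,R_2)=\min\big\{\E[c_1(U,V)]:\ Q_{V|U}\text{ obedient},\ I(U;V)\le R\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ be a stable $k$-letter channel with $I(U^k;V^k)\le kR$. By Theorem~\ref{th:general}, it suffices to show $c_1(Q)\ge\Gamma_1^\star(R)$. Let $\bar Q$ be the channel from $U_T$ to $V_T$. It is obedient and has the same costs as $Q$. Since the source is memoryless, $I(U_T;V_T)\le R$. Changing the sign of $\lambda$ if needed, assume $\lambda_1,\lambda_3\ge0$, and $\lambda_2>0$ if both vanish. There are three cases.

\emph{Case 1: $\lambda_2<0<\lambda_1$.} Then $c_2=ac_1+bc_3$ with $a>0$ and $b\ge0$. Let $Q^*$ attain the minimum in \eqref{eq:p2p}, and let $Q'$ be an obedient garbling of it. We have $c_1(Q')\ge c_1(Q^*)$ by optimality and data processing, and $c_3(Q')\ge c_3(Q^*)$ by obedience of $Q^*$. So $c_2(Q')\ge c_2(Q^*)$, and equality forces $c_1(Q')=c_1(Q^*)$. Thus $Q^*$ is stable, and $c_1(Q)=c_1(\bar Q)\ge c_1(Q^*)\ge\Gamma_1^\star(R)$. This also proves \eqref{eq:p2p}.

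\emph{Case 2: $\lambda_1=0$ and $\lambda_2\le0<\lambda_3$.} Then $c_3=bc_2$ with $b\ge0$. Every garbling $Q'$ of $Q$ has $c_2(Q')\ge c_2(Q)$. For $b>0$ this follows from obedience of $Q$. For $b=0$ it follows from stability, as all channels are then obedient. If equality holds, $Q'$ minimizes $c_3$ among the garblings of $Q$. It is then obedient, so $c_1(Q')\le c_1(Q)$. Now garbling $\bar Q$ by a kernel $\kappa$ gives the same costs as garbling $Q$ by $\kappa^{\otimes k}$. Hence $\bar Q$ is stable and $c_1(Q)\ge\Gamma_1^\star(R)$.

\emph{Case 3: $\lambda_2\ge0$ and $\lambda_1+\lambda_2>0$.} By \eqref{eq:linear},
\[
\lambda_1\big(c_1(Q)-c_1(Q^0)\big)=\lambda_2\big(c_2(Q^0)-c_2(Q)\big)+\lambda_3\big(c_3(Q^0)-c_3(Q)\big),
\]
and both terms on the right are nonnegative. If $\lambda_1>0$, we get $c_1(Q)\ge c_1(Q^0)$. If $\lambda_1=0$, we get $c_2(Q^0)=c_2(Q)$, and stability gives the same conclusion. Finally $c_1(Q^0)\ge\Gamma_1^\star(R)$.
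\end{proof}

\section{Encoder-Decoder Cooperation}

The simplest relation not covered by Theorem~\ref{th:single} is $c_1=c_3$. The two ends of the network then agree, and only the relay has a different objective.

\begin{theorem}\label{th:hard}
From a Turing machine one can compute a dimension $m$, finite sets $\cU,\cV\subset\mathbb Q^m$, a relay cost $c_2:\cV\to\mathbb Q$ and a rational $D$ with the following property. For the uniform source, for $c_1(u,v)=c_3(u,v)=|u-v|^2$ and for all $R_1,R_2\ge1$,
\[
\Gamma_e(R_1,R_2)\le D\ \text{ if the machine halts},\qquad
\Gamma_e(R_1,R_2)\ge D+1\ \text{ otherwise}.
\]
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\lambda\in\mathbb Q^3$ with $\lambda_1\lambda_3<0$. No algorithm approximates $\Gamma_e(R_1,R_2)$ to within a fixed additive error on all rational instances satisfying \eqref{eq:linear}. This holds for any fixed $R_1,R_2\ge1$, and also for $R_1=R_2=\log|\cU|$.
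\end{corollary}

\begin{proof}
In Theorem~\ref{th:hard}, replace the costs by $c_1'=c_3-\kappa(\lambda_2/\lambda_1)c_2$, $c_2'=\kappa c_2$ and $c_3'=|\lambda_1/\lambda_3|c_3$, with $\kappa>0$ rational. They satisfy \eqref{eq:linear}, and the best-response sets do not change. Choose $\kappa$ so that $|c_1'-c_1|\le1/4$. A gap of $1/2$ remains, and scaling all three costs makes it as large as we wish. An approximation algorithm would thus decide the halting problem.
\end{proof}

\begin{remark}
For $R=\log|\cU|$ the information constraint in \eqref{eq:Gk} is void, and each $\Gamma_k^\star(R)$ is computable by quantifier elimination over the reals. So no computable choice of $k$, even one that depends on the instance, always brings $\Gamma_k^\star$ within a fixed distance of $\Gamma_e$.
\end{remark}

\subsection{Construction of the Source and the Costs}

A \emph{nonlocal game} has a finite question set $\mathcal X$, an answer set $\mathcal A=\{\pm1\}^\ell$ with $\ell\ge1$, a distribution on question pairs $(x,y)$, and a rule that accepts or rejects each $(x,y,a,b)$. A \emph{synchronous strategy} consists of orthogonal projections $P_{x,a}$ on some $\mathbb C^n$ with $\sum_aP_{x,a}=I$ for each $x$. It answers $(a,b)$ to $(x,y)$ with probability $\frac1n\tr(P_{x,a}P_{y,b})$. We use the following part of \cite[Theorems 1.1 and 2.31]{BCV}.

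\begin{bcv}
From a Turing machine one can compute a nonlocal game with two properties. If the machine does not halt, every synchronous strategy is accepted with probability at most $1/2$. If it halts, some strategy of the form
\begin{equation}\label{eq:perm}
P_{x,a}=\prod_{r=1}^{\ell}\frac{I+a_rO_{x,r}}2
\end{equation}
is accepted with probability one, where for each $x$ the $O_{x,r}$ are commuting signed permutation matrices with $O_{x,r}^2=I$.
\end{bcv}

In \cite{BCV} the answer length may depend on the question. We pad answers with ignored bits, for which $O_{x,r}=I$.

Fix such a game. Let $N=2^\ell$, $J=\mathcal X\times\mathcal A$ and $d=|J|$. An ordered pair $((x,a),(y,b))$ is a \emph{conflict} if $x=y$ and $a\ne b$, or if $(x,y)$ has positive probability and $(x,y,a,b)$ is rejected. Let $\mathcal E\subset J^2$ be the set of conflicts. A strategy that is always accepted has $\tr(P_iP_j)=0$, hence $P_iP_j=0$, for every conflict $(i,j)$.

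The intended code sends a sign vector $\xi$, after which the decoder's estimate of the $j$-th source component is $P_j\xi$. The relay's cost is designed so that it gains by mixing two messages whenever conflicting components fail to be orthogonal.

\emph{The source.} Let $\eps\le1/2$ be the reciprocal of an integer, to be chosen at the end as a function of $d$. Put $B=d/\eps$. Vectors have coordinates indexed by $\{0\}\cup J$, and the source is uniform on
\[
\cU=\{\pm(1-\eps)^{-1}\}\times\{\pm B\}^J\subset[-B,B]^{d+1}.
\]
We write $S\in\{\pm1\}^n$ for the signs of coordinate $0$ along the block, and $S_j$ for those of coordinate $j\in J$.

\emph{The intended actions.} Let $\cW$ be the set of vectors $w$ with $w_0\in\{\pm1\}$, $w_j\in N^{-1}\mathbb Z$, and
\[
\sum_aw_{x,a}=w_0,\qquad\sum_aw_{x,a}^2=1\qquad\text{for all }x\in\mathcal X.
\]
This is a nonempty finite subset of $[-1,1]^{d+1}$. It lies on the sphere $|w|^2=q$, where $q=1+|\mathcal X|$.

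\emph{The tests.} To the pairs $(e,s)\in\mathcal E\times\{\pm1\}$ assign distinct weights $\theta_{e,s}$ from the sequence $\eps(4N)^{-1},\eps(4N)^{-2},\dots$. The numbers $\theta_{e,s}k/N$ with $1\le k\le2N$ are distinct and lie in $(0,1/(2N))$. So for each conflict $e$ we can construct a continuous, piecewise linear function $h_e:\R\to[-2,2]$, with rational data, which is odd, has period $1/N$, vanishes near $0$, and satisfies
\[
h_e(\theta_{e',s}k/N)=\one\{e'=e\}\,sk/N\qquad\text{for all $e'$, $s$ and integers }|k|\le2N.
\]
Define
\[
F(z)=\sum_{e=(i,j)\in\mathcal E}h_e(z_i)\,z_j.
\]
Then $F$ vanishes at $0$ and near $\cW$, and $|F|\le2d^2B$ on $[-B,B]^{d+1}$. For $e=(i,j)$ and $w,w'\in\cW$, periodicity gives
\begin{equation}\label{eq:test}
F(z)=s\,(w_i'-w_i)\,z_j\qquad\text{at }z=w+\theta_{e,s}(w'-w).
\end{equation}
Let $\cZ$ consist of $0$ and of all these points $z$ with $w\ne w'$. On $\cZ$ we have $|F|\le2$. The set $\cZ$ lies strictly inside the sphere, so $\rho=\min_{z\in\cZ}(q-|z|^2)$ is positive. Put
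\[
\bar B=(d+1)B^2,\qquad K=\max\{4\bar B/\rho,\ 2d^2B+1\},\qquad\eta=\frac{\eps}{KB},\qquad\delta=\rho\eta.
\]

\emph{The actions and the relay's cost.} Let $\cV=g\mathbb Z^{d+1}\cap[-B,B]^{d+1}$. The mesh $g$ is the reciprocal of an integer, chosen so that:
\begin{itemize}
\item $\cW\cup\cZ\subset\cV$, $g\le\eps$ and $(d+1)Bg\le\delta$;
\item for $z,v\in[-B,B]^{d+1}$ with $\|z-v\|_\infty\le g$, we have $|F(z)-F(v)|\le\eta/2$, and $F(z)=0$ if $v\in\cW$.
\end{itemize}
The relay's cost is
\[
c_2(v)=\begin{cases}0,&v\in\cW,\\ F(v)+\eta,&v\in\cZ,\\ K,&\text{otherwise}.\end{cases}
\]
All these objects are rational and computable from the game and $\eps$.

Let $Z(t)$ be the decoder's posterior mean of $U_t$. An action $V_t\in\cV$ is a best response exactly when $\|V_t-Z(t)\|_\infty\le g/2$. Put $D_0=\E|U|^2-q$. Since $\E|U_t-V_t|^2=\E|U|^2-\E|V_t|^2+2\E[(V_t-Z(t))^\top V_t]$, every best response of the decoder satisfies
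\begin{equation}\label{eq:mse}
\big|\,c_1^n-D_0-\E[q-|V_T|^2]\,\big|\le\delta.
\end{equation}
We prove that $\Gamma_e\le D_0+\delta$ if the machine halts, and $\Gamma_e\ge D_0+2\delta$ otherwise. Multiplying the points of $\cU$ and $\cV$ by an integer at least $\delta^{-1/2}$, with the relay's costs unchanged, then gives Theorem~\ref{th:hard}.

\subsection{Achievability of Theorem~\ref{th:hard}}

Suppose that the machine halts. Take the strategy \eqref{eq:perm}, and use its dimension $n$ as the block length. For $\Lambda\subset\{1,\dots,\ell\}$, write $a_\Lambda$ and $O_{x,\Lambda}$ for the products over $r\in\Lambda$, so that $P_{x,a}=N^{-1}\sum_\Lambda a_\Lambda O_{x,\Lambda}$.

The encoder sends $\xi\in\{\pm1\}^n$. With probability $1-\eps$, it takes $\xi=S$. Otherwise it draws $j=(x,a)$ and $\Lambda$ uniformly and takes $\xi=a_\Lambda O_{x,\Lambda}S_j$. Under each choice $\xi$ is uniform, so it reveals nothing about the choice. Therefore $\E[S|\xi]=(1-\eps)\xi$ and $\E[S_j|\xi]=(\eps/d)P_j\xi$, that is,
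\[
\E[U_t\mid\xi]=\big(\xi_t,\ ((P_j\xi)_t)_{j\in J}\big).
\]
This vector belongs to $\cW$. Indeed $\sum_aP_{x,a}=I$, and the quadratic condition is Parseval's identity for the signs $(O_{x,\Lambda}\xi)_t$. As $R_1,R_2\ge1$, the relay can forward $\xi$ and obtain the cost $0$.

Consider any relay strategy. The posterior means of coordinate $j$ along the block form the vector $Z_j=P_j\E[\xi|M_2]$. The range of $P_{x,a}$ in $\R^n$ is $\{z:O_{x,r}z=a_rz\text{ for all }r\}$. An odd function, applied entrywise, commutes with signed permutations and so preserves this range. For a conflict $e=(i,j)$, the vector $h_e(Z_i)$ thus lies in the range of $P_i$ and is orthogonal to $Z_j$. Hence
\[
\sum_tF(Z(t))=0\qquad\text{for every message }M_2.
\]
By the choice of $g$ and $K$, every best response of the decoder satisfies $c_2(V_t)\ge F(Z(t))+\frac\eta2\one\{V_t\notin\cW\}$. It follows that $c_2^n\ge\frac\eta2\PP(V_T\notin\cW)$. So $V_T\in\cW$ almost surely under every best response of the relay. By \eqref{eq:mse} and Theorem~\ref{th:general}, $\Gamma_e\le\Gamma_e^n\le D_0+\delta$.

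\subsection{Converse Proof}

Suppose $\Gamma_e<D_0+2\delta$. By Theorem~\ref{th:general}, some stable $n$-letter channel $Q$ has $c_1(Q)\le D_0+2\delta$. From it we build a synchronous strategy of dimension $n$ that is accepted with probability above $1/2$. In this subsection, $O(\cdot)$ hides a factor bounded by a fixed power of $d$. This factor does not depend on $n$, $\eps$ or the other parameters.

Write $M=V^n$ for the output of $Q$, and $Z(t)=\E[U_t|M]$. Let $Y(t)=V_t$ if $V_t\in\cW$, and let $Y(t)$ be a fixed element of $\cW$ otherwise. For $j\in\{0\}\cup J$, let $Y_j\in[-1,1]^n$ list coordinate $j$ of $Y(1),\dots,Y(n)$, and define $Z_j$ likewise. For vectors in $\R^n$ put $\langle y,z\rangle=\frac1ny^\top z$, and for random vectors put $\|Y\|^2=\E\langle Y,Y\rangle$. For $n\times n$ matrices we use the normalized norms $\|A\|_1=\frac1n\tr(A^\top A)^{1/2}$ and $\|A\|_2^2=\frac1n\tr(A^\top A)$.

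\begin{lemma}\label{lem:valid}
We have $\PP(V_T\notin\cW)\le10\eta$ and $c_2(Q)\ge-13\eta$. Moreover $\|\E Y_j\|^2=O(\eps)$ for all $j$, and $\|Y_0-S\|^2=O(\eps)$.
\end{lemma}

\begin{proof}
Let $\alpha=\PP(V_T\in\cZ)$ and $\beta=\PP(V_T\notin\cW\cup\cZ)$. By \eqref{eq:mse}, $\rho\alpha-\bar B\beta\le3\delta$, so $\alpha\le3\eta+K\beta/4$. The constant output $0$ is an obedient garbling, so stability gives $-2\alpha+K\beta\le c_2(Q)\le\eta$. These inequalities yield $\alpha\le13\eta/2$ and $K\beta\le14\eta$. As $K\ge4$, the first two claims follow.

Consequently $\E\|Y(T)-Z(T)\|_\infty\le g+20B\eta=O(\eps)$. Since $\E Z(t)=0$ and $|Y_j(t)|\le1$, we get $\|\E Y_j\|^2=O(\eps)$. Also $\E\langle S,Y_0\rangle=(1-\eps)\E\langle Z_0,Y_0\rangle=1-O(\eps)$, which is the last claim.
\end{proof}

A \emph{coupling} is a pair $(M,M')$ in which $M'$ has the same distribution as $M$. Primes denote quantities computed from $M'$.

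\begin{lemma}\label{lem:orth}
For every conflict $(i,j)$ and every coupling, $|\E\langle Y_i',Y_j\rangle|=O(\eps)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the distribution of the coupling. Fix $e=(i,j)$, a sign $s$, and $\theta=\theta_{e,s}$. Process an output $\bar m$ of $Q$ into the signal $(m,m')$ with probability
\[
\frac{\pi(m,m')}{\PP(M=\bar m)}\Big((1-\theta)\one\{m=\bar m\}+\theta\one\{m'=\bar m\}\Big).
\]
The signal has distribution $\pi$, and the posterior mean of $U_t$ given the signal is $(1-\theta)Z(t)+\theta Z'(t)$.

If $V_t$ and $V_t'$ are both in $\cW$, the point $(1-\theta)Y(t)+\theta Y'(t)$ of $\cW\cup\cZ$ is within $g/2$ of this mean in every coordinate. Let the decoder play it. By \eqref{eq:test} and $\theta,\eta\le\eps$, it costs the relay $s(Y_i'(t)-Y_i(t))Y_j(t)+O(\eps)$. At the other positions, take any best response. Their expected fraction is at most $20\eta$, and $K\eta\le\eps$. We have built an obedient garbling, so by stability
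\[
s\,\E\langle Y_i'-Y_i,Y_j\rangle+O(\eps)\ge c_2(Q)\ge-13\eta.
\]
Using both signs gives $\E\langle Y_i',Y_j\rangle=\E\langle Y_i,Y_j\rangle+O(\eps)$ for every coupling. For the independent coupling, the left side is $\langle\E Y_i,\E Y_j\rangle=O(\eps)$. It is therefore $O(\eps)$ for every coupling.
\end{proof}

We will use couplings of the following kind. Take any joint distribution of two uniform sign vectors $(S,S')$. Given them, draw $M$ and $M'$ independently from $\mathcal P_{M|S}(\cdot|S)$ and $\mathcal P_{M|S}(\cdot|S')$. Then $(S',M')$ has the same distribution as $(S,M)$.

\begin{lemma}\label{lem:linear}
For $j\in J$, let $A_j=\E[Y_jS^\top]$. Then $\|A_j\|_2\le1$ and $\|\sum_aA_{x,a}-I\|_2=O(\eps^{1/2})$. For every conflict $(i,j)$, we have $\|A_i^\top A_j\|_1=O(\eps^{1/4})$.
\end{lemma}

\begin{proof}
The vector $A_jS$ is the orthogonal projection of $Y_j$ onto the linear functions of $S$, and $\|A_jS\|=\|A_j\|_2$. Since $\sum_aY_{x,a}=Y_0$, the first two claims follow from Lemma~\ref{lem:valid}.

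We next show that $Y_j$ is almost linear. Let $j=(x,a)$, and sum Lemma~\ref{lem:orth} over the conflicts $((x,b),j)$ with $b\ne a$. This gives $\E\langle Y_j',Y_j\rangle=\E\langle Y_0',Y_j\rangle+O(\eps)$ for every coupling. With $M'=M$ we obtain $\|Y_j\|^2=\E\langle S,Y_j\rangle+O(\eps^{1/2})$. Now let $S'$ be obtained by flipping each entry of $S$ independently with probability $1/4$. For the associated coupling,
\[
\E\langle Y_j',Y_j\rangle=\E\langle S',Y_j\rangle+O(\eps^{1/2})=\tfrac12\E\langle S,Y_j\rangle+O(\eps^{1/2})=\tfrac12\|Y_j\|^2+O(\eps^{1/2}).
\]
Let $\omega_k$ be the squared norm of the degree-$k$ part of $\E[Y_j|S]$ in its Fourier--Walsh expansion. Then $\omega_0=O(\eps)$, $\omega_1=\|A_j\|_2^2$ and $\sum_k\omega_k\le\|Y_j\|^2$. By the noise stability formula \cite[Ch.~2]{OD},
\[
\E\langle Y_j',Y_j\rangle=\sum_k2^{-k}\omega_k\le\omega_0+\tfrac14\omega_1+\tfrac14\|Y_j\|^2.
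\]
Comparing the last two displays gives
\begin{equation}\label{eq:almostlinear}
\|Y_j-A_jS\|^2=\|Y_j\|^2-\omega_1=O(\eps^{1/2}).
\end{equation}
By \eqref{eq:almostlinear} and Lemma~\ref{lem:orth}, every conflict $(i,j)$ and every pair of uniform sign vectors satisfy
\begin{equation}\label{eq:bilinear}
|\E\langle A_iS',A_jS\rangle|=O(\eps^{1/4}).
\end{equation}

Choose an orthogonal matrix $W$ with $\frac1n\tr(W^\top A_i^\top A_j)=\|A_i^\top A_j\|_1$. Following Krivine \cite{Kri}, put $\Sigma_{st}=\sin(\pi W_{st}/4)$. The entrywise powers of $W$ are submatrices of its tensor powers, so they are contractions. Hence $\Sigma$ has operator norm at most $\sinh(\pi/4)<1$. There are thus jointly Gaussian standard vectors $G',G$ with $\E[G'G^\top]=\Sigma$. Their sign vectors $S',S$ are uniform and satisfy $\E[S_s'S_t]=\frac2\pi\arcsin\Sigma_{st}=W_{st}/2$. For this pair, the left side of \eqref{eq:bilinear} equals $\frac12\|A_i^\top A_j\|_1$.
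\end{proof}

It remains to round the matrices $A_j$ to projections. Fix $x$ and drop it from the notation. Expanding $(\sum_aA_a)^\top(\sum_aA_a)$ and using Lemma~\ref{lem:linear}, we find that $G=\sum_aA_a^\top A_a$ satisfies $\|G-I\|_1=O(\eps^{1/4})$. The polar decomposition of the $Nn\times n$ matrix with blocks $A_a$ gives $A_a=C_aG^{1/2}$ with $\sum_aC_a^\top C_a=I$. The $C_a$ are contractions, and
\[
\sum_a\|A_a-C_a\|_2^2=\|G^{1/2}-I\|_2^2\le\|G-I\|_1=O(\eps^{1/4}).
\]
Do this for every question. For each conflict, the Cauchy--Schwarz inequality then gives $\|C_i^\top C_j\|_2^2\le\|C_i^\top C_j\|_1=O(\eps^{1/8})$.

Write $\approx$ for equality up to $O(\eps^{1/16})$ in $\|\cdot\|_2$. Within one question, $\sum_bC_b\approx I$, so $C_a\approx\sum_bC_b^\top C_a\approx C_a^\top C_a$. Hence $C_a\approx C_a^\top$, and $C_bC_a\approx C_b^\top C_a\approx\one\{a=b\}C_a$. Number the answers $1,\dots,N$, and let $H=\frac12\sum_bb\,(C_b+C_b^\top)$. Then $(H-aI)C_a\approx0$. Assign each eigenvalue of $H$ to a nearest element of $\{1,\dots,N\}$, and let $\Pi_a$ be the spectral projection for the eigenvalues assigned to $a$. We have $\sum_a\Pi_a=I$ and
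\[
\|(I-\Pi_a)C_a\|_2\le2\|(H-aI)C_a\|_2.
\]
It follows that $\Pi_aC_b\approx\one\{a=b\}C_a$, and so $\Pi_a\approx\Pi_a\sum_bC_b\approx C_a$.

The projections $\Pi_{x,a}$ form a synchronous strategy. For every conflict, $\frac1n\tr(\Pi_i\Pi_j)=\|\Pi_i^\top\Pi_j\|_2^2=O(\eps^{1/8})$. The strategy is thus rejected with probability at most $d^{C}\eps^{1/8}$, for an absolute integer constant $C$. Choose $\eps=(4d^C)^{-8}$ in the construction. The strategy is then accepted with probability at least $3/4$, so the machine halts. This completes the proof of Theorem~\ref{th:hard}. \qed

\section{Binary Examples}\label{sec:binary}

In both examples $\cU=\cV=\{0,1\}$ and $c_1(u,v)=c_3(u,v)=\one\{u\ne v\}$.

\subsection{Unrestricted Communication}

Let $\PP(U=1)=1/3$, $c_2(u,v)=1-v$ and $R_1=R_2=1$. The relay wants the action $1$, which the decoder accepts when its posterior is at least $1/2$.

In an obedient one-letter channel, the output $0$ has positive probability. Suppose the output $1$ occurs and has a posterior above $1/2$. Changing a small share of the zeros into ones then preserves obedience and lowers the relay's cost. So in a stable channel, the output $1$ either never occurs or has posterior exactly $1/2$. The error probability is then that of always guessing $0$. Hence $\GBL(1,1)\ge\Gamma_1^\star(1)=1/3$.

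For two letters, let $M=U_2$ if $U_1=1$. If $U_1=0$, let $M=1$ with probability $1/6$, independently of $U_2$. Take $V_1=V_2=M$. Bayes' rule gives the following values, which show that the channel is obedient.
\[
\begin{array}{c|c|c|c}
m&\PP(M=m)&\PP(U_1=1\mid M=m)&\PP(U_2=1\mid M=m)\\\hline
0&7/9&2/7&5/21\\
1&2/9&1/2&2/3
\end{array}
\]
After a garbling, let $p$ be the posterior probability of $M=1$. The first action can be $1$ only if $p=1$, and the second only if $p\ge11/18$. The number of ones is thus at most $2p$, with strict inequality when $0<p<1$. Since $\E[2p]=2\PP(M=1)$, every obedient garbling that changes the outcome is strictly worse for the relay. The channel is stable, and
\[
\Gamma_e(1,1)\le\Gamma_2^\star(1)\le\frac12\Big(\frac13+\frac7{27}\Big)=\frac8{27}<\frac13\le\GBL(1,1).
\]
As $R_1=R_2=\log|\cU|$, this contradicts \cite[Theorems 2--4]{BL}.

\begin{remark}
The first position protects the second, since the relay cannot dilute the second posterior without losing the first action. In \cite[Lemma 2]{BL}, the relay's best responses are identified with single-letter best responses to $W_1=(M_1,T)$. Those may garble each position separately, which the actual relay cannot always do.
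\end{remark}

\subsection{Restricted Communication}

Let $U$ be uniform, $c_2=c_1$ and $R_1=R_2=R=1-H_b(D)$, where $H_b$ is the binary entropy and $0<D<1/2$. By \eqref{eq:p2p}, $\Gamma_e(R,R)=D$.

Suppose that $\GBL(R,R)\le D$. By compactness, there is a chain $U-W_1-V$ with $I(U;W_1)\le R$, $I(W_1;V)\le R$ and $\PP(U\ne V)\le D$. The rate-distortion bound forces $I(U;V)=R$, with $V$ the output of a binary symmetric channel of crossover probability $D$. Equality in data processing gives $I(U;W_1|V)=I(V;W_1|U)=0$. All four pairs $(u,v)$ have positive probability, so $\PP(W_1=w\mid U=u)=\PP(W_1=w\mid V=v)$ for all $u,v,w$. Then $W_1$ is independent of $U$, which is impossible as $I(U;V)>0$. Hence $\Gamma_e(R,R)<\GBL(R,R)$. This contradicts \cite[Theorems 5 and 6]{BL}, and Theorem~\ref{th:single} gives the correct value in both of those cases.

\begin{thebibliography}{99}

\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, pp.~2590--2615, 2011.

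\bibitem{LT} M.~Le~Treust and T.~Tomala, ``Persuasion with limited communication capacity,'' \emph{Journal of Economic Theory}, vol.~184, 104940, 2019.

\bibitem{Yam} H.~Yamamoto, ``Source coding theory for cascade and branching communication systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~3, pp.~299--308, 1981.

\bibitem{ABS} I.~Arieli, Y.~Babichenko, and F.~Sandomirskiy, ``Bayesian persuasion with mediators,'' arXiv:2203.04285, 2022.

\bibitem{LMW} E.~Lipnowski, L.~Mathevet, and D.~Wei, ``Attention management,'' \emph{American Economic Review: Insights}, vol.~2, no.~1, pp.~17--32, 2020.

\bibitem{MZ} T.~Mylovanov and A.~Zapechelnyuk, ``Constructive versus toxic argumentation in debates,'' \emph{American Economic Journal: Microeconomics}, vol.~16, no.~1, pp.~262--292, 2024.

\bibitem{Mah} M.~Mahzoon, ``Hierarchical Bayesian persuasion: Importance of vice presidents,'' arXiv:2204.05304, 2022.

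\bibitem{BL} R.~Bou~Rouphael and M.~Le~Treust, ``Strategic communication via cascade multiple-description network,'' arXiv:2210.00533, 2022.

\bibitem{JS} M.~O. Jackson and H.~F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol.~75, no.~1, pp.~241--257, 2007.

\bibitem{YT} L.~Yu and V.~Y.~F. Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp.~1862--1897, 2019.

\bibitem{Cuff} P.~Cuff, ``Soft covering with high probability,'' arXiv:1605.06396, 2016.

\bibitem{BCV} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173, 2025.

\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383, 2020.

\bibitem{Xiao} M.~Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.

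\bibitem{Wyd} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Kri} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Advances in Mathematics}, vol.~31, pp.~16--30, 1979.

\end{thebibliography}

\end{document}
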